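# Counting on Surprise: When Realized Information Gain Adds Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curious agent is paid for every change in its beliefs. When is its total pay determined by what it ends up believing? Among priors with a positive density on finite MDPs, we show that this happens exactly for independent Dirichlet trees. The total is then the decrease in the entropy of the log-odds.

## 1 Introduction

Two agents with the same prior explore the same environment. They see the same transitions equally often, but in a different order, and so they finish with the same posterior. At every step, each is rewarded with the KL divergence of its new posterior from its old one. The two have learned the same thing, and one may ask:

> *For which priors must they also have earned the same reward?*

Sun, Gomez and Schmidhuber [16] build optimal Bayesian exploration on the fact that information gain is additive *in expectation*. They caution that the sum of the *realized* gains lacks an information theoretic meaning, and they illustrate this with a Dirichlet prior. We show that for this prior the sum does have a meaning, and that few other priors share the property. For a finite MDP with at least two states and two actions, and a prior with a positive density, the following are equivalent:

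- the sum of the realized gains along a history depends only on the transition counts;
- the sum equals the decrease in differential entropy of the transition log-odds;
- the transition distributions of the state-action pairs are independent, and each has a Dirichlet-tree prior.

Neither independence, conjugacy nor smoothness is assumed. We also characterize the priors without a density whose total gain survives every reordering of the data. For a coin, the only solutions are the Beta distributions and the point masses.

Section 2 fixes the notation. Section 3 treats arbitrary priors, and Section 4 proves the result for MDPs. Section 5 compares the summed gains with the cumulative gain. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Learning from Transitions

Let $I$ be a finite set of *outcomes*, partitioned into *rows* $E$ of size at least two. In an MDP with $S$ states and $A$ actions, the outcomes are the triples $(s,a,s')$, and a row collects the triples sharing $(s,a)$. The unknown parameter $\theta=(\theta_i)_{i\in I}$ has strictly positive entries that sum to one in each row. A *prior* $\mu$ is any probability measure on such parameters.

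Throughout, $B$ denotes a nonempty subset of $I$ with indicator vector $1_B$. We write $x_B=\sum_{i\in B}x_i$, $e_i=1_{\{i\}}$ and $\theta^m=\prod_i\theta_i^{m_i}$. For $m\in[0,\infty)^I$ let
$$M(m)=\int\theta^m\,d\mu,\qquad Z=\log M,\qquad \mu_m=\frac{\theta^m\mu}{M(m)},\qquad p_i(m)=\frac{M(m+e_i)}{M(m)} .$$
For an integer vector $n$, $\mu_n$ is the posterior after counts $n$, and $p_i(n)$ is the predictive probability of $i$. These probabilities determine all moments of $\mu$, and hence $\mu$ itself. The functions $Z$ and $p_i$ are continuous on the closed orthant and analytic on the open one, and $Z$ is convex.

### 2.2 Realized Information Gain

Observing $i$ after counts $n$ yields the gain
$$g_i(n)=KL(\mu_{n+e_i}\Vert\mu_n)=\partial_iZ(n+e_i)-Z(n+e_i)+Z(n).\tag{1}$$
A *word* is any finite sequence of outcomes. A *history* is a word that forms a path in the MDP from a fixed initial state $s_0$. The *total gain* $T(w)$ is the sum of the gains along the word $w$, and $\mu_w$ is the resulting posterior.

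We call $\mu$ *order-free* if $T(w)$ is unchanged by every permutation of every word $w$. It suffices to swap adjacent letters. By Eq. 1, $\mu$ is therefore order-free if and only if
$$(\partial_i-\partial_j)Z(m+e_i+e_j)=\partial_iZ(m+e_i)-\partial_jZ(m+e_j)\tag{2}$$
for all $i\ne j$ and all integer vectors $m\ge0$.

### 2.3 Dirichlet Trees

A *tree* on a row $E$ is a family of subsets of $E$, containing $E$ and all singletons, in which any two members are nested or disjoint. The *children* of a non-singleton member $B$ are the maximal members strictly inside it.

Under a *Dirichlet-tree* prior [3, 13], the branching vectors $(\theta_{B'}/\theta_B)_{B'\text{ child of }B}$ are independent and Dirichlet distributed. Observing $i$ adds one to a single parameter at each branching node above $i$. The Dirichlet prior is the case of one branching node.

The *log-odds* of $\theta$ are the numbers $\log(\theta_i/\theta_{i_E})$, $i\in E\setminus\{i_E\}$, where $i_E$ is a reference outcome in row $E$. Let $H(\mu)$ be their joint differential entropy. Changing the references is a unimodular linear map and leaves $H$ unchanged.

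## 3 Order-Free Priors

We first show that Dirichlet trees are order-free, and then derive a necessary and sufficient condition for arbitrary priors.

### 3.1 Results for Dirichlet Trees

**Proposition 1.** *If the rows are independent Dirichlet trees, then $T(w)=H(\mu)-H(\mu_w)$ for every word $w$.*

*Proof.* Under $Dir(\alpha)$, the log-odds have density $\rho_\alpha\propto\prod_s\theta_s^{\alpha_s}$. Moreover, $\mathbb E_\alpha\log\theta_s=\psi(\alpha_s)-\psi(|\alpha|)$, where $\psi$ is the digamma function and $|\alpha|=\sum_s\alpha_s$. Let $\alpha'=\alpha+e_i$. Then
$$\mathbb E_{\alpha'}\log\rho_\alpha-\mathbb E_\alpha\log\rho_\alpha=\alpha_i[\psi(\alpha_i+1)-\psi(\alpha_i)]-|\alpha|[\psi(|\alpha|+1)-\psi(|\alpha|)]=1-1=0 .$$
Hence $KL(\rho_{\alpha'}\Vert\rho_\alpha)=\mathbb E_{\alpha'}\log\rho_{\alpha'}-\mathbb E_\alpha\log\rho_\alpha$, which is the decrease in entropy.

Divergences and entropies add over independent nodes and rows. It remains to check that the log-odds of the nodes determine those of the row with unit Jacobian. Take a lowest branching node $B\ne E$, an outcome $i\in B$, and a reference outside $B$. Then
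$$\log\frac{\theta_i}{\theta_{i_E}}=\log\frac{\theta_B}{\theta_{i_E}}-\log\sum_{j\in B}\frac{\theta_j}{\theta_i},$$
and the last term depends only on the log-odds within $B$. Expanding $B$ into its outcomes is thus a shear followed by a unimodular linear map. Induction on the number of branching nodes finishes the proof. ∎

### 3.2 Non-triviality of the Property

For other priors, the order can matter a great deal. Let the bias of a coin be $1/3$ or $2/3$ with equal probability. The words $(\mathrm{HT})^n$ and $\mathrm H^n\mathrm T^n$ both return the agent to its prior. The first earns $\frac n6\log2$. The second earns $O(1)$, because a step taken at a surplus of $k$ heads earns $O(2^{-k})$.

Eq. 2 alone says little about which priors avoid this. For example, every smooth function with period one in each variable solves it. We need to use the fact that $e^Z$ is a moment function, and we do so by studying its complex zeros.

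### 3.3 From Differences to Derivatives

We use a standard consequence of the Blaschke condition.

**(U)** A bounded holomorphic function on the right half-plane that vanishes on a progression $c,c+d,c+2d,\dots$ with $d>0$ vanishes identically.

**Lemma 1.** *If $\mu$ is order-free, then $\partial_i\partial_j(\partial_i-\partial_j)Z=0$ on $(0,\infty)^I$ for all $i\neq j$.*

*Proof.* Multiply Eq. 2 by $M(m+e_i+e_j)M(m+e_i)M(m+e_j)$. Since $\theta_i\log\theta_i$ is bounded, both sides become bounded holomorphic functions on $\{\operatorname{Re}m_l>0\text{ for all }l\}$. Applying (U) in one variable at a time shows that they agree there.

Fix the other coordinates at positive values, and write $N(z)$ for $M$ as a function of $z=(m_i,m_j)$. Let $\Omega_r=\{z\in\mathbb C^2:\operatorname{Re}z_1,\operatorname{Re}z_2>r\}$. On $\Omega_0$ we have $|N|\le1$, $N$ is positive at real points, and
$$(\partial_1-\partial_2)\log N(z+e_1+e_2)=\partial_1\log N(z+e_1)-\partial_2\log N(z+e_2)\tag{3}$$
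as an identity between meromorphic functions.

*Step 1: the zeros of $N$.* Let $\Gamma\subset\Omega_1$ be a small connected piece of smooth complex curve on which $N$ vanishes. Let $(u,v)\neq0$ be the gradient of a local defining function of $\Gamma$.

For a translate $\Gamma_0\subset\Omega_0$ of $\Gamma$, let $\nu_0,\nu_1,\nu_2\ge0$ be the orders of vanishing of $N$ along $\Gamma_0+e_1+e_2$, $\Gamma_0+e_1$ and $\Gamma_0+e_2$. Comparing the poles of Eq. 3 at generic points of $\Gamma_0$ gives
$$(u-v)\nu_0=u\nu_1-v\nu_2 .\tag{4}$$
By continuity, this holds at every point of the curve.

Suppose that at some point $uv\ne0$ and $u/v$ is not a positive real number. Then the right side of Eq. 4 is nonzero unless $\nu_1=\nu_2=0$. Taking $\Gamma_0=\Gamma-e_1$ and $\Gamma_0=\Gamma-e_2$ shows that $N$ vanishes on $\Gamma+e_2$ and on $\Gamma+e_1$. By iteration, it vanishes on $\Gamma+\mathbb N^2$. Two applications of (U) then give $N\equiv0$, a contradiction.

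So $u/v$ takes its values in $[0,\infty]$, and it is constant by the open mapping theorem. Thus $\Gamma$ lies on a line $uz_1+vz_2=c$, where we may take $u,v\ge0$. The part of this line in $\Omega_0$ is convex, so $N$ vanishes on all of it.

Suppose $u>v>0$. Eq. 4 reads $u\nu_1=(u-v)\nu_0+v\nu_2$, so $\nu_2>0$ forces $\nu_1>0$. Taking $\Gamma_0=\Gamma-e_2$, we find that $N$ vanishes on the line $uz_1+vz_2=c+(u-v)$. This line again meets $\Omega_1$, so the argument can be repeated indefinitely. Then $N(\cdot,1)$ vanishes on a progression, contradicting (U). The case $v>u>0$ is symmetric.

Every component of the zero set in $\Omega_1$ is therefore a line $z_1=c$, $z_2=c$ or $z_1+z_2=c$. Locally, $N$ is a zero-free function times a product of powers of the corresponding linear forms.

*Step 2: growth.* The operator $\mathcal D=\partial_1\partial_2(\partial_1-\partial_2)$ annihilates functions of $z_1$, of $z_2$, and of $z_1+z_2$. By Step 1, $F=\mathcal D\log N$ is holomorphic on $\Omega_1$. For the same reason, $F=2\mathcal D\log|N|$ there in the sense of distributions, with $\partial_1,\partial_2$ read as Wirtinger derivatives.

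For $0<x_1,x_2<r$, the Poisson inequality, applied in each variable, gives
$$-\infty<\log N(r,r)\le\int_{\mathbb R^2}\log|N(x+\mathrm iy)|\prod_{k=1,2}\frac{r-x_k}{\pi((r-x_k)^2+y_k^2)}\,dy .$$
Since $\log|N|\le0$, the integral $\int\bigl|\log|N(x+\mathrm iy)|\bigr|(1+|y|)^{-4}dy$ is bounded locally uniformly in $x$.

Let $\chi$ be a smooth radial function of small support and integral one. The mean value property gives $F=F*\chi=2\log|N|*\mathcal D\chi$. Hence $|F(x+\mathrm iy)|\le C(1+|y|)^4$, locally uniformly in $x\in(1,\infty)^2$.

*Step 3: vanishing.* Let $\Delta$ be the triangle with vertices $e_1$, $e_2$, $e_1+e_2$. For real $z$, integrate $F=(\partial_1-\partial_2)\partial_1\partial_2\log N$ over $z+\Delta$. The hypotenuse is parallel to $e_1-e_2$ and contributes nothing. The other two sides give the left side of Eq. 3 minus its right side. By analytic continuation,
$$\int_\Delta F(z+b)\,db=0\qquad(z\in\Omega_1).$$

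By Step 2, $y\mapsto F(x+\mathrm iy)$ is a tempered distribution. Let $\hat F_x$ be its Fourier transform. The Cauchy–Riemann equations give $\partial_{x_k}\hat F_x=\xi_k\hat F_x$, so $\hat F_{x+b}=e^{b\cdot\xi}\hat F_x$ as distributions. Therefore
$$\Bigl(\int_\Delta e^{b\cdot\xi}\,db\Bigr)\hat F_x=0 .$$
The factor in parentheses is smooth and strictly positive, so $F=0$ on $\Omega_1$. The claim follows on the whole open orthant by analyticity. ∎

**Lemma 2.** *Let $Z$ be analytic on $(0,\infty)^I$ and satisfy the equations of Lemma 1. Then $Z(m)=\sum_BF_B(m_B)$ for some analytic functions $F_B$ on $(0,\infty)$.*

*Proof.* The equations imply that a derivative $\partial^\beta Z$ depends only on the order and the support of $\beta$. Modulo the equations, the derivatives of order $d\geq1$ therefore span a space of dimension at most $r_d=\#\{B:|B|\le d\}$.

Let $k=|I|$. For each $B$, choose $i\in B$ and define the operator of order $k$
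$$\partial_B=\prod_{j\in B}\partial_j\prod_{j\notin B}(\partial_i-\partial_j).$$
It maps $F(m_B)$ to $F^{(k)}(m_B)$, and it annihilates $F(m_{B'})$ for $B'\neq B$. Every $F(m_{B'})$ solves the equations. So the $r_k$ operators $\partial_B$ are independent modulo the equations, and they span the derivatives of order $k$.

By the equations, $\partial_BZ$ is annihilated by $\partial_j$ for $j\notin B$, and by $\partial_i-\partial_j$ for $j\in B$. It is thus a function of $m_B$ alone. Let $F_B$ be a $k$-fold antiderivative of this function. Then $Z-\sum_BF_B(m_B)$ is a solution whose derivatives of order $k$ all vanish, so it is a polynomial.

The homogeneous parts of this polynomial are again solutions. The homogeneous solutions of degree $d\ge1$ form a space of dimension at most $r_d$, which contains the polynomials $m_B^d$ with $|B|\le d$. These are independent: if $B$ is maximal in a linear relation, monomials with support $B$ occur only in $m_B^d$. They therefore form a basis, and the polynomial can be absorbed into the $F_B$. ∎

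### 3.4 The Rule of Succession

**Proposition 2.** *A prior is order-free if and only if there are rational functions $f_B$, positive on $(0,\infty)$, such that*
$$p_i(m)=\prod_{B\ni i}f_B(m_B)\qquad\text{for all }i\in I,\ m\in(0,\infty)^I.\tag{5}$$

*Proof.* If Eq. 5 holds, then $\partial_i\log p_j(m+e_i)$ and $\partial_j\log p_i(m+e_j)$ both equal $\sum_{B\ni i,j}(\log f_B)'(m_B+1)$. This is Eq. 2, which extends to the closed orthant by continuity.

Conversely, let $\mu$ be order-free. Lemmas 1 and 2 give Eq. 5 with the positive analytic functions $f_B(x)=\exp(F_B(x+1)-F_B(x))$. We show that they can be replaced by rational ones.

*Step 1: lines of constant prediction.* By Eq. 5, the matrix
$$K(m)=(\partial_j\log p_i)_{ij}=\sum_B(\log f_B)'(m_B)\,1_B1_B^\top$$
is symmetric. For a row $E$, let $p^E$ agree with $p$ on $E$ and vanish elsewhere. Differentiating $\sum_{i\in E}p_i=1$ and using the symmetry gives $Kp^E=0$. So $p$ is constant along the integral curves of the vector field $p^E$, and these curves are straight lines:
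$$p(m+tp^E(m))=p(m)\qquad(t\ge0).\tag{6}$$

Differentiate Eq. 6 repeatedly in $m$, inverting the Jacobian $\mathrm{Id}+t\nabla p^E(m)$ each time. This shows that, for small $t$, every partial derivative of $\log p_i$ evaluated at $m+tp^E(m)$ is a rational function of $t$.

Now take $i\in B\cap E$, and let $k=|I|$. Then $\partial_B\log p_i=(\log f_B)^{(k)}(m_B)$, and $m_B$ increases linearly along the line. Hence $(\log f_B)^{(k)}$ is a rational function.

*Step 2: the singularities.* Remove from $\mathbb C^I$ the finitely many hyperplanes $m_B=c$, where $c$ is a pole of $(\log f_B)^{(k)}$. All the functions $f_B(m_B)$ continue analytically along paths in the connected set that remains.

Fix one such pair $B,c$, and a row $E$ meeting $B$. Write the identity $\sum_{i\in E}p_i=1$ as
$$f_B(m_B)\,U+V=1,$$
where $U$ and $V$ involve only the other factors, and $U>0$ on the orthant. Continue this identity into a small ball that is centered on $m_B=c$ and misses the other hyperplanes. There $U$ and $V$ are holomorphic, and $U\not\equiv0$.

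Restricting $(1-V)/U$ to a generic line through the center shows that a branch of $f_B$ is meromorphic at $c$. The principal part of $(\log f_B)^{(k)}$ at $c$ is thus that of $(\nu\log(x-c))^{(k)}$ for an integer $\nu$. The poles avoid $(0,\infty)$, and the non-real ones come in conjugate pairs with equal $\nu$. It follows that $f_B=R_Be^{Q_B}$, with $R_B$ rational and positive on $(0,\infty)$, and $Q_B$ a real polynomial.

*Step 3: removing the exponentials.* The function $Z$ is convex and decreases in every variable. So for $t\ge1$,
$$0\ge m_i\log p_i(tm)\ge m_i\,\partial_iZ(tm)\ge m\cdot\nabla Z(tm)\ge m\cdot\nabla Z(m).$$
The polynomial $\sum_{B\ni i}Q_B(m_B)$ is therefore $O(\log t)$ along every ray of the orthant, so it is constant. Replace each $f_B$ by $R_B$, and absorb this constant into $f_{\{i\}}$. ∎

**Corollary 1.** *A prior on the bias $\theta\in(0,1)$ of a coin is order-free if and only if it is a Beta distribution or a point mass.*

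*Proof.* Eq. 5 gives $f_{\{1\}}(m_1)+f_{\{2\}}(m_2)=1/f_{\{1,2\}}(m_1+m_2)$. So the two functions on the left have the same constant derivative. If it is zero, then $p$ is constant and $\mu$ is a point mass. Otherwise $p_1=(m_1+\alpha)/(m_1+m_2+\alpha+\beta)$, where $\alpha,\beta>0$ because $p$ is positive on the closed orthant. This is the predictive rule of $Beta(\alpha,\beta)$. Conversely, both kinds of prior satisfy Eq. 5. ∎

Eq. 5 also has solutions that are not trees. One example is a pair of independent Beta coins tossed together, viewed as one row with four outcomes. Such a prior lives on a surface. The next section shows that priors with a density admit no further solutions.

## 4 Exploration in Finite Markovian Environments

### 4.1 Priors with a Density

In this subsection, $\mu$ is order-free and its support has positive Lebesgue measure.

Suppose the parameter with entries $m_i/m_E$, $i\in E$, lies in the support. It is the unique maximizer of $\theta^m$, so $\mu_{tm}$ concentrates on it as $t\to\infty$. Hence
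$$\lim_{t\to\infty}p_i(tm)=m_i/m_E\qquad(i\in E)\tag{7}$$
for all $m$ in a set of positive measure. By Eq. 5, $p_i(tm)\sim C_i\prod_{B\ni i}(tm_B)^{\deg f_B}$. So these degrees sum to zero, the limit is a rational function of $m$, and Eq. 7 holds for every $m\in(0,\infty)^I$.

Write $f_B(x)$ as a constant times $\prod_c(x+c)^{\nu_{B,c}}$, with $c$ complex. Call $(B,c)$ a *factor* if $\nu_{B,c}\neq0$. For a fixed row $E$, attach to each factor with $B\cap E\ne\emptyset$ the rational function
$$\tau_{B,c}(m)=\frac{m_B+c}{p_{B\cap E}(m)} .$$
Group the factors with the same function into *classes* $\mathcal C$, and write $\tau_{\mathcal C}$ for that function. A set $B$ occurs at most once in each class. For generic $m$, different classes have different values $\tau_{\mathcal C}(m)$.

**Lemma 3.** *The rows are independent.*

*Proof.* Take logarithms in Eq. 6 and differentiate in $t$. This gives
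$$\sum_{\mathcal C}\frac1{\tau_{\mathcal C}+t}\sum_{(B,c)\in\mathcal C}\nu_{B,c}1_B=0 .$$
By uniqueness of partial fractions, each inner sum vanishes. Every factor $(B,c)$ meeting $E$ therefore shares its class with some $(B',c')$, where $B'\ne B$.

By Eq. 7, $\tau_{B,c}(tm)/t\to m_Bm_E/m_{B\cap E}$. Hence $m_B\,m_{B'\cap E}=m_{B'}\,m_{B\cap E}$. Unique factorization forces $m_B=m_{B\cap E}$, that is, $B\subseteq E$.

Each $p_i$ thus depends only on the counts in its own row. So the moments $M(n)$ factor over the rows, and the rows are independent. ∎

We may now assume that there is a single row $E=I$.

**Lemma 4.** *The sets of any two factors are nested or disjoint.*

*Proof.* Let $D=\operatorname{diag}(p(m))$ and $G=D^{1/2}K(m)D^{1/2}$. The matrix $G$ is real and symmetric. Denote its spectral projections by $\Pi_\lambda$.

Differentiating the logarithm of Eq. 6 in $m$ gives $K(m+tp)(\mathrm{Id}+tDK(m))=K(m)$. For small $t$ it follows that
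$$D^{1/2}K(m+tp)D^{1/2}=G(\mathrm{Id}+tG)^{-1}=\sum_{\lambda\neq0}\frac{\Pi_\lambda}{\lambda^{-1}+t}.$$
On the other hand, Eq. 5 gives
$$K(m+tp)=\sum_{\mathcal C}\frac{K_{\mathcal C}(p)}{\tau_{\mathcal C}+t},\qquad\text{where}\quad K_{\mathcal C}(x)=\sum_{(B,c)\in\mathcal C}\nu_{B,c}\frac{1_B1_B^\top}{x_B}.$$
Compare the partial fractions at a generic $m$. Each $D^{1/2}K_{\mathcal C}(p)D^{1/2}$ is zero or a spectral projection, and different classes belong to different eigenvalues. Therefore
$$K_{\mathcal C}(x)\operatorname{diag}(x)K_{\mathcal C'}(x)=\delta_{\mathcal C\mathcal C'}K_{\mathcal C}(x)\tag{8}$$
at $x=p(m)$. By continuity and Eq. 7, this holds on the whole open simplex. Both sides are homogeneous of degree $-1$, so Eq. 8 is an identity between rational functions of $x$.

Suppose that $(B,c)\in\mathcal C$ and $(B',c')\in\mathcal C'$, with $B$ and $B'$ neither nested nor disjoint. Choose $i\in B$ and $j\in B'\setminus B$. Multiply entry $(i,j)$ of Eq. 8 by $x_B$, and restrict to the hyperplane $x_B=0$. Since $j\notin B$, column $j$ of $K_{\mathcal C}$ and of $K_{\mathcal C'}$ has no pole along this hyperplane. What remains, after division by $\nu_{B,c}$, is
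$$\sum_{(B'',c'')\in\mathcal C',\ j\in B''}\nu_{B'',c''}\frac{x_{B\cap B''}}{x_{B''}}=0\qquad\text{on }x_B=0 .$$

Regard this as a function of $x_j$, with the other coordinates generic on the hyperplane. The term for $B'$ has a pole with nonzero residue, because $B\cap B'$ is a nonempty proper subset of $B$. Another term has the same pole only if $1_{B''}-1_{B'}$ is a multiple of $1_B$. As $B'$ contains some but not all elements of $B$, this forces $B''=B'$. So the pole cannot cancel, a contradiction. ∎

**Proposition 3.** *A prior whose support has positive Lebesgue measure is order-free if and only if its rows are independent Dirichlet trees.*

*Proof.* One direction is Proposition 1. For the other, Lemma 3 lets us treat a single row. By Lemma 4, the sets of the factors, together with the singletons and the row itself, form a tree. Absorb all remaining constant $f_B$ into the singletons. For $B$ in the tree, put
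$$u_B=\sum_{i\in B}\ \prod_{i\in B'\subseteq B}f_{B'}(m_{B'}),\qquad\text{so that}\qquad p_B=u_B\prod_{B''\supsetneq B}f_{B''}(m_{B''}).$$

The function $u_B$ involves only the counts inside $B$. A member of the tree containing some $j\notin B$ either contains $B$ or misses it. Hence $p_B=1-\sum_{j\notin B}p_j$ depends on the counts inside $B$ only through $m_B$, and so $u_B=u_B(m_B)$.

For a non-singleton $B$,
$$\sum_{B'\text{ child of }B}u_{B'}(m_{B'})=\frac{u_B(m_B)}{f_B(m_B)} .$$
Differentiating shows that all the $u_{B'}$ on the left have the same constant derivative. Now $p_{B'}/p_B$ equals $u_{B'}$ divided by this sum, so the constant is nonzero by Eq. 7. Thus
$$\frac{p_{B'}}{p_B}=\frac{m_{B'}+\alpha_{B'}}{\sum_{B''\text{ child of }B}(m_{B''}+\alpha_{B''})} .$$
All $\alpha_{B'}$ are positive, since $p$ is continuous and positive on the closed orthant. This is the predictive rule of a Dirichlet tree, and it determines $\mu$. ∎

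### 4.2 Results for a Single Trajectory

An agent in a dynamic environment cannot permute its observations freely, since each transition starts where the last one ended. Equality of the total gains along histories is therefore a weaker requirement than Eq. 2. However, an agent that has learned the effects of one policy can use it to travel without earning anything. This observation leads to the central result.

**Proposition 4.** *Let $S,A\ge2$, and let the prior have a density that is positive almost everywhere. The following are equivalent.*

*a) Any two histories with the same transition counts have the same total gain.*

*b) For every history $h$, the entropy $H(\mu_h)$ is finite and $T(h)=H(\mu)-H(\mu_h)$.*

*c) The $SA$ rows are independent Dirichlet trees.*

*Proof.* Proposition 1 gives c) ⇒ b), and b) ⇒ a) is immediate. Assume a).

*Step 1: conditioning on a policy.* Fix a map $\pi$ from states to actions. Draw $\Theta$ from $\mu$, and follow $\pi$ from $s_0$ to obtain histories $h_t$. Let $\Theta^\pi$ consist of the rows $(s,\pi(s))$.

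All transition probabilities are positive. Almost surely, therefore, every state recurs and the trajectory determines $\Theta^\pi$. Given $\Theta^\pi$, the trajectory is independent of the other rows. Let $\mu^*=\mu(\cdot\mid\Theta^\pi)$. By martingale convergence, almost surely
$$\int\varphi\,d\mu_{h_t}\to\int\varphi\,d\mu^*$$
for each of the countably many bounded functions $\varphi=\theta^n$ and $\varphi=\theta^{n+e_i}\log\theta_i$. By Eq. 1, the total gain of any fixed word under the prior $\mu_{h_t}$ converges to its total gain under $\mu^*$.

Let $w,w'$ be closed walks at $s_0$ with the same counts. Whenever $h_t$ ends at $s_0$, a) gives $T(h_tw)=T(h_tw')$. In the limit, $w$ and $w'$ have the same total gain under $\mu^*$.

Under $\mu^*$, a transition that uses $\pi$ earns nothing and leaves the belief unchanged. Any other transition $(s,a,s')$ can be completed to a closed walk by a $\pi$-transition from $s_0$ to $s$ and a $\pi$-transition from $s'$ to $s_0$. These closed walks can be concatenated in any order. So the conditional law of the remaining rows is order-free. It has a density, and Proposition 3 shows that those rows are conditionally independent given $\Theta^\pi$.

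*Step 2: independence between states.* Let $\ell$ be the logarithm of the prior density. Since $A\ge2$, any two rows at different states are both avoided by some $\pi$. By Step 1, the mixed second difference of $\ell$ in these two rows vanishes almost everywhere.

For almost every pair $(\theta,\tilde\theta)$, this holds simultaneously at all the finitely many parameters obtained by taking each row from $\theta$ or from $\tilde\theta$. Let $\theta_{[s]}$ denote the block of rows at state $s$. Replacing the blocks one at a time gives
$$\ell(\theta)-\ell(\tilde\theta)=\sum_s\bigl[\ell(\theta_{[s]},\tilde\theta_{[-s]})-\ell(\tilde\theta)\bigr].$$
By Fubini's theorem we may fix one $\tilde\theta$. The density then factors over the states, so the blocks are independent.

*Step 3: within one state.* The total gain of a history is now a sum over states, in which state $s$ contributes the total gain of the word of transitions leaving $s$.

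Fix a state $s$ and an action $a_0$. If $s\ne s_0$, begin with $(s_0,a_0,s)$. Then perform any word of transitions leaving $s$, and follow each arrival at a state $s'\ne s$ by $(s',a_0,s)$. Permuting the chosen word leaves the word of every other state unchanged. By a), the block at $s$ is order-free. Proposition 3 now gives c). ∎

In particular, if the realized gain is the increment of *any* function of the posterior, then it is the increment of $-H$.

## 5 The Size of the Gap

We now compare the total gain with the cumulative gain $g(h)=KL(\mu_h\Vert\mu)$.

**Corollary 2.** *Let the rows of an MDP be independent Dirichlet trees, and let $\rho$ be the prior density of the log-odds. For every history,*
$$T(h)-g(h)=\mathbb E_{\mu_h}\log\rho-\mathbb E_\mu\log\rho<SA(S-1).$$

*Proof.* The identity follows from Proposition 1 and $g(h)=-H(\mu_h)-\mathbb E_{\mu_h}\log\rho$. For a node with $r$ children and parameter $\alpha$,
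$$\max\log\rho_\alpha-\mathbb E_\alpha\log\rho_\alpha=\sum_s\alpha_s[\log\alpha_s-\psi(\alpha_s)]-|\alpha|[\log|\alpha|-\psi(|\alpha|)]=r-1-|\alpha|\,\bar g .$$
Here $\bar g>0$ is the expected gain of one observation from $Dir(\alpha)$; see [16, Section 4]. The numbers $r-1$ sum to $S-1$ over the nodes of each row. ∎

Figure 1 of [16] plots $T$ and $g$ for the prior $Dir(\frac{50}3,\frac{50}3,\frac{50}3)$ and samples from $(0.1,0.5,0.4)$. By Proposition 1, its monotone curve is the decrease in entropy of the log-odds. By the identity above, the gap $g-T$ converges almost surely to
$$50\bigl[\psi(\tfrac{50}3)-\psi(50)\bigr]-\tfrac{50}3\log(0.1\cdot0.5\cdot0.4)\approx9.26\text{ nats}.$$
The gap is large because the truth lies far out in the tail of the prior.

A regular perturbation of a Dirichlet prior generally destroys exact additivity, by Proposition 4. The effect of the order nevertheless stays bounded, in contrast to the example of Section 3.2.

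**Proposition 5.** *Let $\mu=\varphi\mu^0$, where $\mu^0$ has independent Dirichlet rows, and $\varphi$ is Lipschitz and bounded away from zero. Then the total gains under $\mu$ and $\mu^0$ differ by at most a constant, uniformly over all words.*

*Proof.* Take all moments under $\mu_m^0$, and let $X=\log\theta_i-\mathbb E\log\theta_i$. Then
$$\partial_i^2(Z-Z^0)(m)=\frac{\operatorname{Cov}(\varphi,X^2)}{\mathbb E\varphi}-\Bigl(\frac{\operatorname{Cov}(\varphi,X)}{\mathbb E\varphi}\Bigr)^2 .$$
In the covariances, $\varphi$ may be replaced by its conditional mean given the row of $i$. This is a Lipschitz function of that row, so its variance is $O((1+m_i)^{-1})$.

The second and fourth cumulants of $X$ are at most $\psi'(\alpha_i+m_i)$ and $\psi'''(\alpha_i+m_i)$, so $\mathbb EX^4=O((1+m_i)^{-2})$. By the Cauchy–Schwarz inequality, the displayed expression is $O((1+m_i)^{-3/2})$.

Eq. 1 can be written as $g_i(n)=\int_0^1u\,\partial_i^2Z(n+ue_i)\,du$. The two gains at the $k$-th occurrence of $i$ therefore differ by $O(k^{-3/2})$, which is summable. ∎

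## 6 Related Work

Expected information gain goes back to Lindley [12]. Realized divergences between successive models have long served as intrinsic rewards [15, 9], and Baldi [1] computes them for conjugate families. The closest work is [16], which separates additivity in expectation from additivity along a trajectory.

Blachman [2] and DeWeese and Meister [4] compare two pointwise versions of mutual information: the divergence, which is nonnegative, and the entropy decrease, which is additive. Lidayan, Dennis and Russell [11] note that the entropy decrease is a potential-based reward, extending [14]. Viteri, Gomezjurado Gonzalez and Barrett [17] study how splitting evidence across updates changes the expected total of several belief-based rewards. These works compare different rewards. We fix the divergence reward and determine the priors for which it has a potential on beliefs, path by path.

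Dirichlet priors have been characterized by Johnson's sufficientness postulate [18], by linear posterior expectations [6], and by parameter independence [8]. Here both the form of the predictive rule and the independence are conclusions. Eq. 5 can be read as a weakening of Johnson's postulate in which every event containing an outcome contributes one factor.

Lemma 2 follows the classical description of sums of ridge functions by differential equations; see [5]. The straight lines of Eq. 6 are the familiar characteristics of a function with degenerate Hessian. Eq. 5 also resembles the representation of rational maximum likelihood estimators as products of linear forms [10, 7], although rationality is an assumption there and must be proved here.

## 7 Conclusion

Among priors with a positive density on finite MDPs with at least two actions, realized information gain adds up exactly for independent Dirichlet trees. Its sum is then the decrease in entropy of the log-odds, whatever process generates the observations. For arbitrary priors on positive parameters, order-freeness is equivalent to a rational product rule of succession. We have not treated priors that give weight to zero transition probabilities, or single trajectories with only one action. An explicit list of the singular priors satisfying Eq. 5 also remains open.
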